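\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\hW}{\widehat{W}}
\allowdisplaybreaks

\begin{document}
\title{On the Capacity of Anonymous Routing:\\ Constant Rate under Bounded Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network in which $K$ transmitters send one message each to $K$ receivers, in a single pass through one untrusted relay. The permutation that pairs transmitters with receivers must remain perfectly hidden from the relay. If the relay colludes with up to $S$ transmitters and $T$ receivers, it may learn only the pairs inside the coalition. All nodes follow the protocol and hold keys from a dealer who knows the permutation. We show that, for long messages, an upload of $U=T+2$ symbols and a download of $D=S+2$ symbols per message symbol suffice for every $K$. In comparison, dining cryptographers networks upload $K$ symbols. Conversely, for $K\ge S+T+2$ every scheme has $U+D\ge S+T+3$. If $T=0$, or if the scheme is linear, then $U+D\ge S+T+4-O(1/(K-S-T))$, so in these cases our scheme is asymptotically optimal. Without collusion, the region of achievable pairs $(U,D)$ converges to $1/U+1/D\le 1$ as $K\to\infty$, and we find it exactly for every $K$ when the permutation is restricted to cyclic shifts. Our main scheme uses messages of length exponential in $K^2$. A variant over $\F_3$ has message length $\exp(K^{o(1)})$ and $U+D\le (S+T+1)K^{o(1)}$.
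\end{abstract}

\newpage

\section{Introduction}
Encryption conceals what is said, but not who is speaking to whom. The information theoretic cost of concealing the speaker was found by Sun \cite{Sun}. If one of $K$ transmitters is to reach a receiver without being identified, then the capacity is $1/K$, and it is attained by a form of Chaum's dining cryptographers network (DC-net) \cite{ChaumDC}. Thus, for every message delivered, all $K$ transmitters must send a signal as long as the message.

The wider goal named in \cite{Sun} includes hiding the association between the transmitters and the receivers of a network. With $K$ transmitters and $K$ receivers, running one DC-net per receiver delivers $K$ messages with more than $K^2$ message-sized transmissions. Is this loss of a factor $K$ inherent in unconditional anonymity when no intermediate node can be trusted? We show that it is not. The cost is governed by the number of users who collude with the observer, and it stays bounded as the anonymity set grows.

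In our model, each transmitter sends one signal to a relay, and the relay sends one signal to each receiver. The message of Transmitter $i$ must reach Receiver $\pi(i)$, and the relay must learn nothing about the permutation $\pi$, which we call the route. The relay sees every link, so it also plays the part of a global eavesdropper. Keys are distributed beforehand by a dealer who knows $\pi$. Let $U$ and $D$ be the numbers of symbols on each uplink and each downlink, per message symbol. Parallel DC-nets give $(U,D)=(K,1)$. Encrypting every message and forwarding all ciphertexts to all receivers gives $(1,K)$.

The following example achieves $(U,D)=(2,2)$ for every $K$. Label the time slots by the binary $K\times K$ matrices, and let $E_{ij}$ be the matrix whose only $1$ is in position $(i,j)$. If Transmitter $i$ sends $X_i(v)$ in slot $v$, then the relay sends to Receiver $j$, in slot $w$,
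\begin{equation}
Y_j(w)=\sum_{i=1}^K X_i(w+E_{ij}). \label{eq:example}
\end{equation}
This rule does not involve $\pi$. Call a slot $v$ even or odd according to the parity of $\sum_i v_{i,\pi(i)}$. Each transmitter puts its message symbols in the even slots and zeros in the odd slots. Adding $E_{ij}$ changes the parity of a slot exactly when $j=\pi(i)$. So at every receiver the $K-1$ undesired messages fall into the even slots, and the desired message appears alone in the odd slots. Finally, each transmitter adds a uniform pad to its whole signal, and each receiver is given in advance the combination of pads that will reach its odd slots. The relay now sees independent uniform symbols, whatever the route.

In this example every user knows $\pi$, so one colluding user destroys anonymity. Our main scheme removes this weakness. It tolerates $S$ transmitters and $T$ receivers colluding with the relay, at cost $(U,D)=(T+2,S+2)$. For $K\ge S+T+2$, we prove that its total cost $U+D$ is within $1$ of the optimum over all schemes, linear or not. For fixed $S$ and $T$, the gap vanishes as $K\to\infty$ in two cases: over all schemes when $T=0$, and over a class containing all linear schemes when $T$ is arbitrary. Without collusion we determine the whole tradeoff between $U$ and $D$, asymptotically in $K$ for arbitrary routes and exactly for cyclic shifts. The messages of the main scheme have length exponential in $K^2$. Over $\F_3$, we reduce the length to $\exp(K^{o(1)})$ at the price of a factor $K^{o(1)}$ in cost.

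The network and the route-dependent setup are those of the non-interactive anonymous router of Shi and Wu \cite{ShiWu}; see also \cite{BKO}. Those constructions tolerate any number of colluding users but rest on computational assumptions. We ask for perfect anonymity and pay with one-time keys, and our converse shows that a constant rate then requires bounded collusion. We know of no earlier unconditional scheme for this network whose rate stays bounded away from zero. Mix cascades \cite{ChaumMix} need at least one trusted mix. Hiding routes from an observer who sees only timing or traffic patterns is a different problem, studied for example in \cite{VHT,DWY}.

Several of our tools are borrowed. The rule (\ref{eq:example}) makes the relay imitate an interference channel on which every user can keep half of the signal space, as in the interference alignment of Cadambe and Jafar \cite{CJ} and its delay-based forms \cite{GTY}. The curve $1/U+1/D=1$ has a counterpart in MIMO interference channels \cite{GMK}. Reading one entry of a secret array from two shifted positions is the idea of two-server private information retrieval (PIR) \cite{CGKS}, and our shorter messages come from the PIR scheme of Dvir and Gopi \cite{DG}. Sharing by bivariate polynomials goes back to \cite{Blom,BGW}. The indexing by subsets that we use for cyclic shifts is that of coded caching \cite{MAN}.

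{\it Notation: We write $[a:b]$ for the set of integers from $a$ to $b$, and $X_A$ for the tuple $(X_i)_{i\in A}$. A bar denotes a complement in $[1:K]$, so $X_{\bar i}$ lists all $X_k$ with $k\ne i$. Entropies are in $p$-ary units, and $\langle\cdot,\cdot\rangle$ is the standard bilinear form.}

\section{Problem Statement}\label{sec:model}
There are $K\ge2$ transmitters, $K$ receivers and one relay. Each user has a separate noiseless link to or from the relay, carrying symbols of a prime field $\F_p$. Transmitter $i$ holds a message $W_i$. The messages are independent and uniform over $\F_p^L$. A \emph{route} is a permutation $\pi$ of $[1:K]$. Its matrix $P$ has $P_{ij}=1$ if $\pi(i)=j$, and $P_{ij}=0$ otherwise.

Given the route, a dealer draws finite-valued keys
\begin{equation}
Z=(Z_0,Z_1,\dots,Z_K,Z'_1,\dots,Z'_K),
\end{equation}
independently of the messages. The relay receives $Z_0$, Transmitter $i$ receives $Z_i$, and Receiver $j$ receives $Z'_j$. The distribution of $Z$ may depend on $\pi$, its size is not limited, and any private randomness is included in it. The signals and the decoded messages are
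\begin{equation}
X_i=f_i(W_i,Z_i)\in\F_p^{UL},\qquad Y_j=g_j(X_{[1:K]},Z_0)\in\F_p^{DL},\qquad \hW_j=f'_j(Y_j,Z'_j)\in\F_p^L.
\end{equation}
The maps $f_i,g_j,f'_j$ are public and do not depend on $\pi$. We call $U$ the upload cost and $D$ the download cost. Under every route we require, with probability one,
\begin{equation}
\mbox{[Correctness]}\qquad \hW_{\pi(i)}=W_i,\quad i\in[1:K]. \label{eq:correct}
\end{equation}

All nodes follow the protocol, but the relay may pool its observations with a set $\cS$ of transmitters and a set $\cT$ of receivers. The view of this coalition is
\begin{equation}
V=(X_{[1:K]},\,W_\cS,\,Z_0,\,Z_\cS,\,Z'_\cT).
\end{equation}
The view determines all the $Y_j$ as well as $\hW_\cT$. By comparing $W_\cS$ with $\hW_\cT$, the coalition can recognize pairs among its own members. It must learn nothing else about the route. A scheme is \emph{$(S,T)$-anonymous} if, whenever $|\cS|\le S$ and $|\cT|\le T$,
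\begin{equation}
\mbox{[Anonymity]}\qquad \mbox{the distribution of $V$ depends on $\pi$ only through $(P_{ij})_{i\in\cS,\,j\in\cT}$.} \label{eq:anon}
\end{equation}
In particular, a colluding user does not learn which honest user is its own partner.

A pair $(U,D)$ is achievable if some correct $(S,T)$-anonymous scheme, with some message length $L$, has costs at most $U$ and $D$. The \emph{cost region} is the closure of the set of achievable pairs. It is convex, because schemes can be concatenated with independent keys. Following \cite{Sun}, the rate is the ratio of delivered symbols to transmitted symbols,
\begin{equation}
R=\frac{KL}{KUL+KDL}=\frac1{U+D},
\end{equation}
and the capacity $C$ is its supremum. If the relay were allowed to know the route, the capacity would be $1/2$.

A scheme is \emph{linear} if, for each value of the keys, the maps $f_i,g_j,f'_j$ are affine. It is \emph{additive} if there are functions $J_{ij}$ with values in $\F_p^L$ such that
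\begin{equation}
\hW_j=\sum_{i=1}^K J_{ij}(X_i,Z_0,Z'_j),\quad j\in[1:K]. \label{eq:additive}
\end{equation}
Linear schemes are additive. Additivity puts no restriction on the encoders or on the keys.

\section{Capacity of Anonymous Routing}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every prime $p$, every $K\ge2$ and all $S,T\in[0:K]$, there is a linear $(S,T)$-anonymous scheme with message length $L=\lceil\log_pK\rceil\,p^{K^2}$ and
\begin{equation}
(U,D)=(T+2,\;S+2).
\end{equation}
Conversely, suppose that $n=K-S-T\ge2$. Then every $(S,T)$-anonymous scheme satisfies
\begin{equation}
U\ge T+1,\qquad D\ge S+1,\qquad U+D\ge S+T+3. \label{eq:general}
\end{equation}
If in addition $T=0$ or the scheme is additive, then
\begin{equation}
U+D\ge S+T+4-\frac{2}{\lfloor n/2\rfloor+1}. \label{eq:sharp}
\end{equation}
\end{theorem}

Hence $\frac1{S+T+4}\le C\le\frac1{S+T+3}$ for all $K\ge S+T+2$. For fixed $S$ and $T=0$, the capacity tends to $1/(S+4)$ as $K\to\infty$. For all fixed $S$ and $T$, the best rate of additive schemes tends to $1/(S+T+4)$. In particular, hiding the route of a large network from the relay alone costs a factor of exactly $2$ in the limit.

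{\it Remark (Many colluding receivers): Let $S=0$ and $T\ge K-2$. Applying (\ref{eq:general}) with $K-2$ colluding receivers gives $U+D\ge K+1$. Parallel DC-nets meet this bound, so $C=1/(K+1)$. The factor $K$ of \cite{Sun} therefore returns when the observer can decode nearly all the messages.}

The second theorem describes the tradeoff between upload and download without collusion. Its converse parts hold for all schemes, linear or not.

\begin{theorem}\label{thm:region}
Let $S=T=0$.
\begin{enumerate}
\item[(a)] Suppose the route is restricted to the $K$ cyclic shifts $i\mapsto i+\theta \pmod K$. Then the cost region consists of the pairs that are coordinatewise at least a convex combination of the points
\begin{equation}
\Big(\frac Ks,\;\frac K{K+1-s}\Big),\quad s\in[1:K]. \label{eq:corners}
\end{equation}
\item[(b)] Suppose all routes are allowed. Then the cost region contains every positive pair with $\frac1U+\frac1D\le1$, and each of its points satisfies $\frac1U+\frac1D\le1+\frac1K$.
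\end{enumerate}
\end{theorem}

The third theorem trades some rate for much shorter messages.

\begin{theorem}\label{thm:short}
Let $p=3$ and $K\ge3$. There is an integer $h=\exp(O(\sqrt{\log K\log\log K}))=K^{o(1)}$ such that, for all $S,T\in[0:K]$, there is a linear $(S,T)$-anonymous scheme with
\begin{equation}
L=\lceil\log_3K\rceil\,2^h,\qquad U=1+(h+2)(T+1),\qquad D=1+(h+2)(S+1).
\end{equation}
\end{theorem}

The scheme of Theorem \ref{thm:main} is built in Section \ref{sec:ach}, and its converse is proved in Section \ref{sec:con}. Theorems \ref{thm:region} and \ref{thm:short} are proved in Sections \ref{sec:region} and \ref{sec:short}.

\section{Proof of Theorem \ref{thm:main}: Achievability}\label{sec:ach}
We work over a finite extension $\F$ of $\F_p$ and regard the messages as vectors over $\F$. Besides pads, the dealer hands out \emph{routing keys}, $\kappa_i$ to Transmitter $i$ and $\kappa'_j$ to Receiver $j$. We call these keys \emph{$(S,T)$-private} if, whenever $|\cS|\le S$ and $|\cT|\le T$, the distribution of $(\kappa_\cS,\kappa'_\cT)$ depends on $\pi$ only through $(P_{ij})_{i\in\cS,\,j\in\cT}$. For $S=T=0$ this condition is empty.

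\subsection{Masking the signals}
The first lemma shows that, with a fixed linear relay, only the routing keys can leak the route.

\begin{lemma}\label{lem:mask}
Let ${\bf M}_{ji}$ be public matrices. Suppose that $(S,T)$-private routing keys determine matrices ${\bf A}_i={\bf A}_i(\kappa_i)$ and ${\bf B}_j={\bf B}_j(\kappa'_j)$ such that, for all routes and messages,
\begin{equation}
{\bf B}_j\sum_{i=1}^K{\bf M}_{ji}{\bf A}_iW_i=W_{\pi^{-1}(j)},\quad j\in[1:K]. \label{eq:plain}
\end{equation}
Then there is a linear $(S,T)$-anonymous scheme in which $X_i$ has the length of ${\bf A}_iW_i$ and $Y_j$ has the length of $\sum_i{\bf M}_{ji}{\bf A}_iW_i$.
\end{lemma}
{\it Proof:} The dealer draws independent uniform vectors $N_1,\dots,N_K$, independently of the routing keys, and computes $N'_j={\bf B}_j\sum_i{\bf M}_{ji}N_i$. The keys are $Z_i=(\kappa_i,N_i)$ and $Z'_j=(\kappa'_j,N'_j)$, and $Z_0$ is constant. Set
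\begin{equation}
X_i={\bf A}_iW_i+N_i,\qquad Y_j=\sum_i{\bf M}_{ji}X_i,\qquad \hW_j={\bf B}_jY_j-N'_j.
\end{equation}
Correctness follows from (\ref{eq:plain}).

The tuple $X_{[1:K]}$ is uniform and independent of the messages and routing keys. The pads held by the coalition satisfy $N_i=X_i-{\bf A}_iW_i$ and $N'_j={\bf B}_jY_j-W_{\pi^{-1}(j)}$. So $V$ is a fixed function of the three mutually independent tuples
\begin{equation}
X_{[1:K]},\qquad (\kappa_\cS,\kappa'_\cT),\qquad \big(W_\cS,\,(W_{\pi^{-1}(j)})_{j\in\cT}\big). \label{eq:three}
\end{equation}
In the third tuple, $W_{\pi^{-1}(j)}$ equals $W_i$ if $P_{ij}=1$ for some $i\in\cS$. Otherwise it is uniform and independent of the other entries. Hence the distribution of each tuple depends only on $(P_{ij})_{i\in\cS,\,j\in\cT}$, and (\ref{eq:anon}) holds. \hfill\QED

Parallel DC-nets are a special case, with $S=0$ and any $T$. There $\kappa_i=\pi(i)$ and $\kappa'_j$ is constant. Transmitter $i$ puts $W_i$ in block $\pi(i)$ out of $K$ blocks, and the relay sends the sum of the $j$-th blocks to Receiver $j$.

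\subsection{Routing from shares of the route}
Suppose that each entry $P_{ij}$ is split into a part known to Transmitter $i$ and a part known to Receiver $j$. The next lemma turns such a splitting into a scheme.

\begin{lemma}\label{lem:split}
Let $G$ be a finite abelian group. Let $e_{ij}\in G$, $\gamma_{ij}(w)\in\F^c$ and $\delta_{ij}(w)\in\F^{c'}$ be public, for $i,j\in[1:K]$ and $w\in G$. Suppose that $(S,T)$-private keys give Transmitter $i$ a function $\rho_i:G\to\F^c$ and Receiver $j$ a function $\sigma_j:G\to\F^{c'}$ such that
\begin{equation}
\langle\gamma_{ij}(w),\rho_i(w+e_{ij})\rangle+\langle\delta_{ij}(w),\sigma_j(w)\rangle=P_{ij}\quad\mbox{for all $i,j,w$.} \label{eq:split}
\end{equation}
Then there is a linear $(S,T)$-anonymous scheme with messages in $\F^{|G|}$ and $(U,D)=(c+1,c'+1)$.
\end{lemma}
{\it Proof:} Regard each message as a function $W_i:G\to\F$. The dealer draws independent uniform offsets $\tau_i\in G$, independently of the given keys. It gives $\tau_i$ to Transmitter $i$, and $\tau'_j=\tau_i+e_{ij}$ to Receiver $j=\pi(i)$. If the sender of $j\in\cT$ lies in $\cS$, then $\tau'_j$ is determined by $\tau_\cS$ and that pair. The other receivers in $\cT$ have distinct senders outside $\cS$, so their offsets are uniform, mutually independent and independent of $\tau_\cS$. The enlarged routing keys are therefore still $(S,T)$-private.

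Before masking, Transmitter $i$ sends, for each $v\in G$, the $1+c$ symbols
\begin{equation}
x_i(v)=W_i(v+\tau_i),\qquad x'_i(v)=x_i(v)\,\rho_i(v).
\end{equation}
The relay sends to Receiver $j$, for each $w\in G$, the $1+c'$ symbols
\begin{equation}
y_j(w)=\sum_i\langle\gamma_{ij}(w),x'_i(w+e_{ij})\rangle,\qquad y'_j(w)=\sum_i x_i(w+e_{ij})\,\delta_{ij}(w).
\end{equation}
This is a public linear map. Receiver $j$ computes
\begin{equation}
y_j(w)+\langle y'_j(w),\sigma_j(w)\rangle\overset{(\ref{eq:split})}{=}\sum_iP_{ij}\,x_i(w+e_{ij})=W_{\pi^{-1}(j)}(w+\tau'_j),
\end{equation}
and undoes the shift by $\tau'_j$. Thus (\ref{eq:plain}) holds and Lemma \ref{lem:mask} applies. \hfill\QED

\subsection{Sharing the route with bivariate polynomials}\label{sec:poly}
Let $\F$ have $p^{\lceil\log_pK\rceil}$ elements, and fix distinct $\alpha_1,\dots,\alpha_K\in\F$. The dealer chooses polynomials $r_k(y)$, $s_l(x)$ and $\Phi_{kl}(x,y)$, for $k,l\in[1:K]$, of degree at most $S$ in $x$ and at most $T$ in $y$. The choice is uniform among all solutions of the linear system
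\begin{equation}
r_k(\alpha_l)+s_l(\alpha_k)+\Phi_{kl}(\alpha_k,\alpha_l)=P_{kl},\quad k,l\in[1:K]. \label{eq:system}
\end{equation}
Solutions exist, for instance $r_k=s_l=0$ and $\Phi_{kl}=P_{kl}$. The routing keys are
\begin{equation}
\kappa_i=\big(r_i(y),\,(\Phi_{kl}(\alpha_i,y))_{k,l}\big),\qquad \kappa'_j=\big(s_j(x),\,(\Phi_{kl}(x,\alpha_j))_{k,l}\big). \label{eq:keys}
\end{equation}

\begin{lemma}\label{lem:private}
The keys (\ref{eq:keys}) are $(S,T)$-private.
\end{lemma}
{\it Proof:} Take two routes whose matrices agree on $\cS\times\cT$, and let $\Delta$ be the difference of the matrices. We construct a solution of (\ref{eq:system}) with right side $\Delta$ for which $\kappa_\cS$ and $\kappa'_\cT$ are zero. Adding this solution is a bijection between the solution sets of the two routes that leaves the keys of the coalition unchanged, which proves the lemma.

Put $r_k=0$ for $k\in\cS$. For $k\notin\cS$, choose $r_k$ by interpolation so that $r_k(\alpha_l)=\Delta_{kl}$ for all $l\in\cT$. Likewise, put $s_l=0$ for $l\in\cT$. For $l\notin\cT$, choose $s_l$ so that $s_l(\alpha_k)=\Delta_{kl}$ for all $k\in\cS$. Since $\Delta$ vanishes on $\cS\times\cT$, the residual $\Delta'_{kl}=\Delta_{kl}-r_k(\alpha_l)-s_l(\alpha_k)$ is zero whenever $k\in\cS$ or $l\in\cT$. In these cases put $\Phi_{kl}=0$. For $k\notin\cS$ and $l\notin\cT$, put
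\begin{equation}
\Phi_{kl}(x,y)=\Delta'_{kl}\prod_{i\in\cS}\frac{x-\alpha_i}{\alpha_k-\alpha_i}\;\prod_{j\in\cT}\frac{y-\alpha_j}{\alpha_l-\alpha_j}.
\end{equation}
This polynomial obeys the degree bounds and equals $\Delta'_{kl}$ at $(\alpha_k,\alpha_l)$. It vanishes identically on the lines $x=\alpha_i$, $i\in\cS$, and $y=\alpha_j$, $j\in\cT$. \hfill\QED

Now let $G=\F_p^{K\times K}$ and let $e_{ij}$ be the unit matrix $E_{ij}$. From their keys, Transmitter $i$ and Receiver $j$ can respectively form
\begin{equation}
R_{i,v}(y)=r_i(y)+\sum_{k,l}v_{kl}\Phi_{kl}(\alpha_i,y),\qquad R'_{j,w}(x)=s_j(x)-\sum_{k,l}w_{kl}\Phi_{kl}(x,\alpha_j),
\end{equation}
for all $v,w\in G$. When $v=w+E_{ij}$, all terms that involve $w$ cancel:
\begin{equation}
R_{i,w+E_{ij}}(\alpha_j)+R'_{j,w}(\alpha_i)=r_i(\alpha_j)+s_j(\alpha_i)+\Phi_{ij}(\alpha_i,\alpha_j)\overset{(\ref{eq:system})}{=}P_{ij}. \label{eq:cancel}
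\end{equation}
Let $\rho_i(v)\in\F^{T+1}$ and $\sigma_j(w)\in\F^{S+1}$ be the coefficient vectors of $R_{i,v}$ and $R'_{j,w}$. Let $\gamma_{ij}(w)=(1,\alpha_j,\dots,\alpha_j^T)$ and $\delta_{ij}(w)=(1,\alpha_i,\dots,\alpha_i^S)$. Then (\ref{eq:cancel}) is exactly (\ref{eq:split}). Lemmas \ref{lem:split} and \ref{lem:private} give a linear $(S,T)$-anonymous scheme with $(U,D)=(T+2,S+2)$ and $L=\lceil\log_pK\rceil\,p^{K^2}$.

{\it Remark (Randomness): The pads take $(T+2)L$ symbols at each transmitter and $L$ symbols at each receiver, and the relay needs no key. The routing keys have size polynomial in $K$. They can serve any number of message blocks with fresh pads, by Lemma \ref{lem:mask} applied to block diagonal matrices. So the amortized key size per message symbol does not grow with $K$ either.}

{\it Remark (Security): The description of the view by (\ref{eq:three}) is valid for any joint distribution of the messages. Thus the coalition learns nothing about the messages beyond those that its members send or receive.}

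\section{Proof of Theorem \ref{thm:main}: Converse}\label{sec:con}
We use two basic facts throughout. First, given $Z$, the signals $X_1,\dots,X_K$ are independent. Second, given $Z$, the variables $X_i$ and $W_i$ determine each other. Indeed, if two values of $W_i$ produced the same $X_i$, then Receiver $\pi(i)$ would decode one of them wrongly.

\subsection{Proof for $K=2$ without collusion}
The smallest case shows the idea. By anonymity, the quantity
\begin{equation}
H(Y_1|X_1,Z_0)=I(Z;Y_1|X_1,Z_0)+H(Y_1|X_1,Z)
\end{equation}
has the same value under both routes. Under the swap, Receiver 1 decodes $W_2$, so the second term is at least $L$. Under the identity, the first term is at most $I(Z;X_2|X_1,Z_0)\le(U-1)L$. The second term is then $H(Y_1|W_1,Z)\le(D-1)L$. Therefore $U+D\ge3$.

In general, we make the same comparison for many sets of transmitters and receivers, chosen so that the resulting inequalities telescope.

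\subsection{Proof for arbitrary $K$, $S$ and $T$}
Partition the indices $[1:K]$ into $\cC=[1:n]$, a set $\cS$ of size $S$, and a set $\cT$ of size $T$. The coalition consists of the relay, the transmitters in $\cS$ and the receivers in $\cT$. Write $Q=(Z_0,Z_\cS,Z'_\cT)$ for its keys. Call a route \emph{admissible} if it maps no element of $\cS$ into $\cT$. By (\ref{eq:anon}), the view $V=(X_{[1:K]},W_\cS,Q)$ has the same distribution under all admissible routes.

We first measure how much of each link is used up by collusion.

\begin{lemma}\label{lem:collusion}
Under every admissible route, and for all $i,j\in\cC$,
\begin{align}
H(\hW_\cT|X_{\bar i},Q)&=TL, \label{eq:colT}\\
H(Y_j|X_{\bar\cS},Q)&\ge SL. \label{eq:colS}
\end{align}
\end{lemma}
{\it Proof:} Fix $t\in\cT$. The transposition of $i$ and $t$ is an admissible route. Under it, $\hW_t=W_i$, while $(X_{\bar i},Q,\hW_{\cT\setminus\{t\}})$ is a function of $(Z,W_{\bar i})$. Hence
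\begin{equation}
H(\hW_t|X_{\bar i},Q,\hW_{\cT\setminus\{t\}})=L.
\end{equation}
This is a property of the distribution of $V$, so it holds under every admissible route. Since $t$ was arbitrary, the chain rule gives (\ref{eq:colT}).

Next fix $s\in\cS$. The transposition of $s$ and $j$ is also admissible. The tuple $W_\cS$ is independent of $(X_{\bar\cS},Z)$, and $Y_j$ is a function of $(W_\cS,X_{\bar\cS},Q)$. So $(W_s,Y_j)$ is independent of $Z$ given $(X_{\bar\cS},Q)$. Under this route it follows that
\begin{equation}
H(W_s|Y_j,X_{\bar\cS},Q)=H(W_s|Y_j,X_{\bar\cS},Z)\overset{(\ref{eq:correct})}{=}0.
\end{equation}
The left side depends only on the distribution of $V$. It therefore vanishes under every admissible route, for every $s\in\cS$. Thus $H(Y_j|X_{\bar\cS},Q)\ge H(W_\cS|X_{\bar\cS},Q)=SL$. \hfill\QED

\medskip
From now on, indices in $\cC$ are read modulo $n$. We use only the admissible routes $\pi_\theta$ that map $i\mapsto i+\theta$ on $\cC$ and fix all other indices. We need three auxiliary objects.

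For each $j\in\cC$, draw a fresh independent copy of $W_\cS$. Let $\tY_j$ be the signal that Receiver $j$ would get if $W_\cS$ were replaced by this copy, with the keys and the other messages unchanged. Also let
\begin{equation}
\Lambda=(Z,W_\cT),\qquad \Omega=(Q,X_\cT,\hW_\cT).
\end{equation}
If the scheme is additive, we include in $\Omega$ also the variables $J_i=(J_{it}(X_i,Z_0,Z'_t))_{t\in\cT}$, $i\in\cC$. Under each $\pi_\theta$ the following properties hold.
\begin{enumerate}
\item[(P1)] \emph{$\Omega$ is a function of $\Lambda$.} Indeed, $\hW_\cT=W_\cT$. In the additive case, $J_i$ is a function of $(W_i,Z)$. Changing $W_i$ alone does not change $\hW_\cT$, so by (\ref{eq:additive}) it does not change $J_i$.
\item[(P2)] \emph{The distribution of $(X_\cC,\tY_\cC,\Omega)$ does not depend on $\theta$.} This tuple is a fixed function of $V$ and the fresh copies.
\item[(P3)] \emph{Given $(X_\cC,\Omega)$, the $\tY_j$ are mutually independent and independent of $\Lambda$. Moreover, $H(\tY_j|X_\cC,\Lambda)\ge SL$.} Each $\tY_j$ is a function of $(X_{\bar\cS},Q)$ and its own fresh copy. So the entropy in question equals $H(Y_j|X_{\bar\cS},Q)$, and (\ref{eq:colS}) applies.
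\item[(P4)] \emph{$(\tY_j,\Lambda)$ determines $W_{j-\theta}$.} The tuples $(\tY_j,W_\cC,\Lambda)$ and $(Y_j,W_\cC,\Lambda)$ have the same distribution.
\end{enumerate}
For $A,B\subseteq\cC$, write $A^c=\cC\setminus A$ and define, under the route $\pi_\theta$,
\begin{align}
\phi(A,B)&=I(X_A;\tY_B|X_{A^c},\Omega),\\
\chi^\theta(A,B)&=I(\Lambda;\tY_B|X_{A^c},\Omega),\\
\psi^\theta(A,B)&=I(X_A;\tY_B|X_{A^c},\Lambda).
\end{align}
By (P2), $\phi$ does not depend on $\theta$. Expanding $I(X_A,\Lambda;\tY_B|X_{A^c},\Omega)$ in two ways, and using (P1) and (P3), we obtain
\begin{equation}
\phi(A,B)=\chi^\theta(A,B)+\psi^\theta(A,B)\quad\mbox{for every $\theta$.} \label{eq:decomp}
\end{equation}
So the flow from $A$ to $B$ splits into a key part $\chi^\theta$ and a message part $\psi^\theta$. The split may change with the route, but the total may not. Put
\begin{equation}
u=U-T-1,\qquad d=D-S-1.
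\end{equation}

\begin{lemma}\label{lem:flow}
For all $\theta$ and all $A,B\subseteq\cC$, the following hold.
\begin{enumerate}
\item[(i)] If $\pi_\theta$ maps no element of $A$ into $B$, then $\psi^\theta(A,B)\le|B|\,dL$.
\item[(ii)] If $|A|=1$, or $T=0$, or the scheme is additive, then $\chi^\theta(A,B)\le|A|\,uL$.
\item[(iii)] If $i\in A$ and $j=\pi_\theta(i)\in B$, then $\phi(A,B)\ge L+\chi^\theta(A,B\setminus\{j\})+\psi^\theta(A\setminus\{i\},B)$.
\end{enumerate}
\end{lemma}
{\it Proof:} (i) For $j\in B$, the sender $j-\theta$ lies in $A^c$, so $(X_{A^c},\Lambda)$ determines $W_{j-\theta}$. Therefore
\begin{align}
\psi^\theta(A,B)&=H(\tY_B|X_{A^c},\Lambda)-H(\tY_B|X_\cC,\Lambda)\\
&\overset{\rm(P3)}{\le}\sum_{j\in B}\big(H(\tY_j|W_{j-\theta},\Lambda)-SL\big)\\
&\overset{\rm(P4)}{=}\sum_{j\in B}\big(H(\tY_j|\Lambda)-L-SL\big)\;\le\;|B|\,dL.
\end{align}

(ii) By data processing,
\begin{equation}
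\chi^\theta(A,B)\overset{\rm(P3)}{\le}I(\Lambda;X_A|X_{A^c},\Omega)\overset{\rm(P1)}{=}H(X_A|X_{A^c},\Omega)-|A|L.
\end{equation}
It remains to show that $H(X_A|X_{A^c},\Omega)\le|A|(U-T)L$. This is clear if $T=0$.

Suppose that $A=\{i\}$. Under $\pi_\theta$, the tuple $W_\cS$ is independent of $(X_\cC,X_\cT,Q,\hW_\cT)$, and $X_\cS$ is a function of $(W_\cS,Q)$. So we may add $X_\cS$ to the conditioning in the second step below.
\begin{align}
H(X_i|X_{A^c},\Omega)&\le H(X_i|X_{A^c},X_\cT,Q,\hW_\cT)\\
&=H(X_i|X_{\bar i},Q,\hW_\cT)\\
&=H(X_i|X_{\bar i},Q)-H(\hW_\cT|X_{\bar i},Q)\;\overset{(\ref{eq:colT})}{\le}\;(U-T)L.
\end{align}

Suppose instead that the scheme is additive. For $i\in\cC$,
\begin{equation}
H(J_i|Q)\ge H(J_i|X_{\bar i},Q)\overset{(\ref{eq:additive})}{=}H(\hW_\cT|X_{\bar i},Q)\overset{(\ref{eq:colT})}{=}TL.
\end{equation}
Since $J_i$ is a function of $(X_i,Q)$, we get $H(X_i|\Omega)\le H(X_i|Q)-H(J_i|Q)\le(U-T)L$. Summing over $i\in A$ gives the bound.

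(iii) Clearly $\chi^\theta(A,B)\ge\chi^\theta(A,B\setminus\{j\})$. By the chain rule,
\begin{equation}
\psi^\theta(A,B)=I(X_i;\tY_B|X_{A^c},\Lambda)+\psi^\theta(A\setminus\{i\},B)\overset{\rm(P4)}{=}L+\psi^\theta(A\setminus\{i\},B).
\end{equation}
Now apply (\ref{eq:decomp}). \hfill\QED

\medskip
Let $A_k=\{0,-1,\dots,1-k\}$ and $B_l=\{1,\dots,l\}$, modulo $n$, with $A_0=B_0=\emptyset$. For $k+l\le n$, define
\begin{equation}
\chi_{k,l}=\chi^{k+l}(A_k,B_l),\qquad \psi_{k,l}=\psi^{k+l}(A_k,B_l).
\end{equation}
Note that $\chi_{k,0}=\psi_{0,l}=0$. Let $k,l\ge1$ and $k+l\le n$. The differences $j-i$ with $i\in A_k$ and $j\in B_l$ lie in $[1:k+l-1]$. Hence $\pi_{k+l}$ maps no element of $A_k$ into $B_l$. On the other hand, $\pi_{k+l-1}$ maps $1-k$ to $l$. Applying (\ref{eq:decomp}) with $\theta=k+l$, and Lemma \ref{lem:flow}(iii) with $\theta=k+l-1$, we find
\begin{equation}
\chi_{k,l}+\psi_{k,l}=\phi(A_k,B_l)\ge L+\chi_{k,l-1}+\psi_{k-1,l}. \label{eq:step}
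\end{equation}
Fix $a,b\ge1$ with $a+b\le n$, and sum (\ref{eq:step}) over $k\in[1:a]$ and $l\in[1:b]$. The $\chi$ terms telescope in $l$ and the $\psi$ terms telescope in $k$, leaving
\begin{equation}
abL\le\sum_{k=1}^a\chi_{k,b}+\sum_{l=1}^b\psi_{a,l}.
\end{equation}
If $a=1$, or $T=0$, or the scheme is additive, then parts (i) and (ii) of Lemma \ref{lem:flow} yield
\begin{equation}
2ab\le a(a+1)\,u+b(b+1)\,d. \label{eq:master}
\end{equation}

Taking $a=b=1$ gives $u+d\ge1$ for every scheme. Mutual information is nonnegative, so Lemma \ref{lem:flow} applied to $\chi_{1,1}$ and $\psi_{1,1}$ also gives $u\ge0$ and $d\ge0$. This proves (\ref{eq:general}). If $T=0$ or the scheme is additive, we may take $a=b=\lfloor n/2\rfloor$. This gives $u+d\ge2-2/(\lfloor n/2\rfloor+1)$, which is (\ref{eq:sharp}). The proof of Theorem \ref{thm:main} is complete.

{\it Remark: For $S=T=0$, Lemma \ref{lem:collusion} is trivial and the argument uses only the $K$ cyclic shifts. So in this case (\ref{eq:master}) also holds for schemes that support only these routes.}

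\section{Proof of Theorem \ref{thm:region}}\label{sec:region}
Here $S=T=0$, so every routing key may be the route itself. By Lemma \ref{lem:mask}, it suffices to give linear schemes without pads in which the relay map does not depend on the route.

\subsection{Cyclic shifts}
Identify the users with $\mathbb Z_K$, let $\pi(i)=i+\theta$, and fix $s\in[1:K]$. The uplink slots are the $s$-element subsets of $\mathbb Z_K$. Each message has $L=\binom{K-1}{s-1}$ symbols. A transmitter places them in the slots that contain $\theta$, and sends zero in all other slots. The downlink slots are the $(s-1)$-element subsets $w$, and the relay sends
\begin{equation}
y_j(w)=\sum_{i:\;j-i\notin w}x_i\big(w\cup\{j-i\}\big).
\end{equation}
If $\theta\notin w$, then only the term with $j-i=\theta$ can be nonzero, so $y_j(w)=x_{j-\theta}(w\cup\{\theta\})$. Receiver $j$ thus recovers all of $W_{j-\theta}$. The costs are $U=\binom Ks/L=K/s$ and $D=\binom K{s-1}/L=K/(K+1-s)$. By convexity, the claimed region is contained in the cost region.

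For the converse, we have $U,D\ge1$. Moreover, (\ref{eq:master}) with $b=K-a$ gives
\begin{equation}
\frac{a+1}{K-a}\,(U-1)+\frac{K-a+1}{a}\,(D-1)\ge2,\quad a\in[1:K-1]. \label{eq:edges}
\end{equation}
At the point (\ref{eq:corners}) with $s=a$, the left side is $\frac{a+1}a+\frac{a-1}a=2$. At the point with $s=a+1$, it is $\frac{K-a-1}{K-a}+\frac{K-a+1}{K-a}=2$. So if $K/(a+1)\le U\le K/a$, then (\ref{eq:edges}) places $(U,D)$ on or above the segment between these two points. If $U\ge K$, then $(U,D)$ is coordinatewise at least $(K,1)$. This proves part (a).

\subsection{Arbitrary routes}
A scheme for all routes is also a scheme for cyclic shifts. The points (\ref{eq:corners}) satisfy $1/U+1/D=1+1/K$, and $1/U+1/D$ is convex and decreasing on positive pairs. The outer bound in (b) therefore follows from (a).

For the inner bound, fix integers $a,b\ge1$. Let $G$ be the additive group of $Ka\times Kb$ matrices over $\F_p$, viewed as $K\times K$ arrays of $a\times b$ blocks. Let $E_{ij}^{\mu\nu}\in G$ have a single $1$, in position $(\mu,\nu)$ of block $(i,j)$. For $v\in G$, let $\Gamma(v)$ be the sum over $i$ of the blocks of $v$ in the positions $(i,\pi(i))$. The map $\Gamma$ is linear and
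\begin{equation}
\Gamma(E_{ij}^{\mu\nu})=P_{ij}\,{\bf e}_\mu{\bf e}_\nu^\top, \label{eq:gamma}
\end{equation}
where ${\bf e}_\mu\in\F_p^a$ and ${\bf e}_\nu\in\F_p^b$ are unit vectors.

A message consists of vectors $W_i(v,\mu)\in\F_p^b$, for $v\in G$ and $\mu\in[1:a]$, so that $L=ab|G|$. For each $(v,\mu)$, Transmitter $i$ sends the $b+a$ symbols
\begin{equation}
x_i(v,\mu)=\big(W_i(v,\mu),\;\Gamma(v)W_i(v,\mu)\big).
\end{equation}
For each $w\in G$ and $\nu\in[1:b]$, the relay sends to Receiver $j$ the sum
\begin{equation}
(y,y')=\sum_{i,\mu}x_i(w+E_{ij}^{\mu\nu},\mu),\qquad y\in\F_p^b,\quad y'\in\F_p^a.
\end{equation}
The receiver computes
\begin{equation}
y'-\Gamma(w)y\overset{(\ref{eq:gamma})}{=}\sum_{i,\mu}P_{ij}\,{\bf e}_\mu{\bf e}_\nu^\top W_i(w+E_{ij}^{\mu\nu},\mu).
\end{equation}
The $\mu$-th entry of this vector is the $\nu$-th entry of $W_i(w+E_{ij}^{\mu\nu},\mu)$, where $i=\pi^{-1}(j)$. As $(w,\mu,\nu)$ varies, each symbol of $W_i$ is obtained once. The costs are $U=(a+b)/b$ and $D=(a+b)/a$. These points are dense in the curve $1/U+1/D=1$, $U,D>1$, which proves part (b).

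\section{Proof of Theorem \ref{thm:short}}\label{sec:short}
We keep the keys of Section \ref{sec:poly}, with $p=3$, and use a smaller group $G$. We need the following theorem of Grolmusz \cite{Grolmusz}, in the form used in \cite{Efremenko,DG}. For every $N\ge3$, there are a dimension $h=\exp(O(\sqrt{\log N\log\log N}))$ and vectors $\xi_e,\zeta_e\in\mathbb Z_6^h$, $e\in[1:N]$, such that in $\mathbb Z_6$
\begin{equation}
\langle\xi_e,\zeta_e\rangle=0,\qquad \langle\xi_f,\zeta_e\rangle\in\{1,3,4\}\quad\mbox{for $f\ne e$.} \label{eq:mv}
\end{equation}
Take $N=K^2$, index the vectors by the pairs $e=(i,j)$, and let $G=\F_2^h$. Below, these vectors are reduced modulo $2$ when they appear in an exponent or in $G$, and modulo $3$ when they appear as vectors over $\F$.

For a matrix $\Gamma\in\F^{K\times K}$ and $w\in G$, define two vectors in $\F^{h+1}$,
\begin{equation}
{\cal A}_w(\Gamma)=\sum_f\Gamma_f\,(-1)^{\langle\xi_f,w\rangle}\,(1,\xi_f),\qquad {\bf c}_{e,w}=-(-1)^{\langle\xi_e,w\rangle}\,(1,-\zeta_e).
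\end{equation}
Then
\begin{align}
&\big\langle{\bf c}_{e,w},\;{\cal A}_{w+\zeta_e}(\Gamma)+{\cal A}_w(\Gamma)\big\rangle\notag\\
&\qquad=-\sum_f\Gamma_f\,(-1)^{\langle\xi_e+\xi_f,w\rangle}\big(1-\langle\xi_f,\zeta_e\rangle\big)\big(1+(-1)^{\langle\xi_f,\zeta_e\rangle}\big)=\Gamma_e. \label{eq:pir}
\end{align}
To check the last step, use (\ref{eq:mv}). If $\langle\xi_f,\zeta_e\rangle\in\{1,4\}$, then $1-\langle\xi_f,\zeta_e\rangle$ vanishes modulo $3$. If $\langle\xi_f,\zeta_e\rangle=3$, then the last factor vanishes. The remaining term $f=e$ contributes $-2\Gamma_e=\Gamma_e$. Identity (\ref{eq:pir}) is the PIR scheme of \cite{DG}, in a simplified form along the lines of \cite{ABL}.

Write $\Phi(x,y)$ for the matrix with entries $\Phi_{kl}(x,y)$. Let $\rho_i(v)$ list the coefficients of the $h+2$ polynomials in $y$ given by $r_i(y)$ and ${\cal A}_v(\Phi(\alpha_i,y))$. Let $\sigma_j(w)$ list the coefficients of the $h+2$ polynomials in $x$ given by $s_j(x)$ and ${\cal A}_w(\Phi(x,\alpha_j))$. These lists are determined by $\kappa_i$ and $\kappa'_j$, respectively, and have lengths $c=(h+2)(T+1)$ and $c'=(h+2)(S+1)$. For $e=(i,j)$, equations (\ref{eq:pir}) and (\ref{eq:system}) give
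\begin{equation}
\Big[r_i(\alpha_j)+\big\langle{\bf c}_{e,w},{\cal A}_{w+\zeta_e}(\Phi(\alpha_i,\alpha_j))\big\rangle\Big]+\Big[s_j(\alpha_i)+\big\langle{\bf c}_{e,w},{\cal A}_w(\Phi(\alpha_i,\alpha_j))\big\rangle\Big]=P_{ij}.
\end{equation}
The first bracket is a public linear function of $\rho_i(w+\zeta_e)$, and the second is a public linear function of $\sigma_j(w)$. So (\ref{eq:split}) holds with $e_{ij}=\zeta_{(i,j)}\bmod2$. Lemmas \ref{lem:split} and \ref{lem:private} complete the proof.

\section{Conclusion}
With keys from a dealer who knows the route, and with long messages, one untrusted relay can connect $K$ transmitters to $K$ receivers with perfect anonymity at rate $1/(S+T+4)$, however large $K$ is. Here $S$ and $T$ bound the numbers of colluding transmitters and receivers. This rate is asymptotically optimal over all schemes when $T=0$, and over additive schemes for every fixed $T$. Three questions remain open. For $T\ge1$, we have not excluded that non-additive schemes lower the limiting total cost from $S+T+4$ towards $S+T+3$. For finite $K$ and arbitrary routes, our bounds do not meet in general. Finally, we do not know whether a constant rate is possible with messages of length polynomial in $K$.

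\end{document}
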